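# The Block-to-Global Transition in Metric Neural Networks at Low Load

Claude

*Autonomous unpublished manuscript*

A Hebbian network of $N$ neurons on a ring, with $K$ local and $S$ random links per neuron, can hold a stored pattern on some blocks and its negative on the others. We determine how many random links are needed to remove such blocks at low load, for deterministic parallel dynamics with $\ln N\ll K\le\sqrt N$ and $S\ll K$. Let $m$ be the initial global overlap and let $\Theta=\sqrt{2K\ln(N/K)}$. For any fixed number $P\ge2$ of patterns, the blocks survive forever if $mS$ is below a small multiple of $\Theta$. If $mS\ge(1+\epsilon)\Theta$, some block is destroyed, and a two-block state flows to global retrieval. The constant is optimal: block attractors exist whenever $mS\le(1-\epsilon)\Theta$. For two blocks carrying different patterns, the same threshold is sharp for all $2\le P\ll(K/\ln N)^{1/4}$, provided $P^2S\ll K$.

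## I. INTRODUCTION

An attractor network with mostly local wiring can settle on different memories in different regions. Dominguez, Koroutchev, Serrano and Rodríguez [1] studied the simplest case, in which consecutive blocks of a small-world ring carry a pattern and its negative. They found a block phase (B) and a global retrieval phase (R), and asked which architectures turn block information into global information. Their mean-field theory keeps the block boundaries fixed, and they remarked that it misses corrections of order $1/\sqrt K$.

Small-world memories have been studied mainly by simulation and mean-field approximation [2–5]. The error-correction theorems of Komlós and Paturi [6] and of Löwe and Vermet [7] require a large spectral gap, which a mostly local graph does not have. Bovier, Gayrard and Picco [8] studied how the random patterns affect equilibrium overlap profiles on a line without random links. Boyer and Miramontes [9] observed the pinning of Ising walls on small worlds, where it is caused by the shortcuts themselves. None of these works locates the transition from B to R rigorously.

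We show that at low load this transition is itself a $1/\sqrt K$ effect. The random links push every boundary with a force $mS$. The stored patterns create obstacles, the strongest of which have size $\Theta$. In terms of the connectivity $\gamma=K/N$ and the randomness $\omega=S/K$, the two balance at

$$m\,\omega=\sqrt{\frac{2\ln(1/\gamma)}{K}}. \tag{1}$$

The main difficulty is that a wall between a pattern and its negative has no preferred shape. It can mix in other patterns at no cost in energy, and it can split into two walls around a third memory. For $P\ge3$ the dynamics is not monotone, and the wall must be followed over a distance much larger than its width. We exhibit a family of walls that the dynamics never leaves by more than a small error, and then study the motion along this family.

The proof borrows the two-step energy of threshold networks [11], the division of neurons into sublattices [12], and the monotone sorting of functions on the cube [13]. They are combined in a rescaling and compactness argument of the kind used for differential equations.

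## II. THE TOPOLOGY AND THE BLOCK STATES

Each neuron of the ring $\mathbb Z_N$ is linked to its $K=2r$ nearest neighbors. Random links are added on top of these, in the manner of [10]: the variables $G_{ij}=G_{ji}$, $i\ne j$, are independent and equal $1$ with probability $S/N$, and $0$ otherwise. Thus $K$ and $S$ play the roles of $K_l$ and $K_r$ in [1].

The patterns $\xi^1,\dots,\xi^P$ consist of independent unbiased signs. With $\xi_i=(\xi_i^1,\dots,\xi_i^P)$, the couplings and the dynamics are

$$J_{ij}=\big(\mathbf 1_{\{|i-j|\le r\}}+G_{ij}\big)\,\xi_i\cdot\xi_j,\qquad J_{ii}=0,\qquad h_i^t=\sum_jJ_{ij}\sigma_j^t,\qquad \sigma_i^{t+1}=\operatorname{sign}h_i^t .$$

We set $\operatorname{sign}0=1$, although no estimate depends on this choice. The overlap vector is $M(\sigma)=N^{-1}\sum_j\xi_j\sigma_j$, and $m^t=M_1(\sigma^t)$. Throughout, $N\to\infty$ with

$$P\ge2,\qquad K\le\sqrt N,\qquad P^4\ln N=o(K),\qquad P^2S=o(K). \tag{2}$$

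Fix an even number $b$ of arcs that partition the ring, each occupying a fixed positive fraction of it. The *block state* equals $\xi^1$ and $-\xi^1$ alternately on these arcs. Let $m$ be the fraction occupied by $\xi^1$ minus the fraction occupied by $-\xi^1$. By symmetry we take $m\ge0$.

A boundary may also carry a *lining*, which is an arc of length $o(N)$ where the state equals $\pm\xi^\mu$ for some $\mu\ge2$. Linings do not change the limiting block overlaps. An initial state is *frozen* if the Hamming distance between $\sigma^t$ and $\sigma^0$ is $o(N)$ uniformly over all $t\ge0$.

## III. GLOBAL AND BLOCK PHASES

Fix $\epsilon>0$ and put $\Theta=\sqrt{2K\ln(N/K)}$. All conclusions hold with probability tending to one.

**Theorem 1.** *Let $P\ge2$ be fixed and assume (2).*

*(B) There is $\kappa>0$, independent of $N$, $K$ and $S$, such that the block state without linings is frozen if $mS\le\kappa\Theta$.*

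*(R) Let $mS\ge(1+\epsilon)\Theta$, and start from the block state, with or without linings. Then some block shrinks to length $o(N)$ within $CN/S$ steps, for a constant $C$. If $b=2$, then $m^t=1-o(1)$ uniformly over all $t\ge CN/S$.*

The next theorem shows that the constant in (R) cannot be lowered. It also allows the number of patterns to grow.

**Theorem 2.** *Assume (2) and $m>0$.*

*(a) If $mS\le(1-\epsilon)\Theta$, the block state whose boundaries carry linings of $\xi^2$ of length $N/\ln N$ is frozen. For $P=2$ no linings are needed.*

*(b) Replace $-\xi^1$ by $\xi^2$ in the block state without linings. This state is frozen if $mS\le(1-\epsilon)\Theta$. If $b=2$ and $mS\ge(1+\epsilon)\Theta$, it reaches $m^t=1-o(1)$ at some time $t=O(N/S)$.*

Theorem 2 is proved in Sec. V and Theorem 1 in Sec. VII. We write $s=\max(\Theta,mS)$, and $C$ denotes constants that may change from line to line. By (2),

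$$\Theta\asymp\sqrt{K\ln N},\qquad P^2\ln N=o(s),\qquad P^2s=o(K).$$

## IV. FIELDS AND ENERGY

A *phase* is a configuration $\phi=\pm\xi^\mu$. We put $e_\phi=\pm e_\mu\in\mathbb R^P$, so that $\phi_i=\xi_i\cdot e_\phi$. A *mosaic* consists of a bounded number of arcs $I$, each in one phase, and a bounded number of exceptional arcs of length $O(K)$ on which the state is arbitrary. Its nominal overlap is $\bar m=\sum_I(|I|/N)\,e_{\phi(I)}$. Every mosaic used below satisfies $S|\bar m|_1\le C_0s$ for a fixed $C_0$.

For phases $\phi,\phi'$ of different patterns, define

$$Z_x=\sum_{x<j\le x+r}\phi_j\phi_j'-\sum_{x-r<j\le x}\phi_j\phi'_j .$$

**Lemma 1.** *The following hold with probability tending to one.*

*(a) For all arcs $I$, all $i\notin I$ and all $\mu\neq\nu$,*

$$\Big|\sum_{j\in I}\xi_j^\mu\xi_j^\nu\Big|\le C\sqrt{|I|\ln N},\qquad \Big|\sum_{j\in I}\sum_{\lambda\ne\mu,\nu}\xi_i^\lambda\xi_j^\lambda\xi_j^\mu\Big|\le C\sqrt{P|I|\ln N}.$$

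*For fixed $P$, the number of $j\in I$ with a prescribed value of $\xi_j$ is within $C\sqrt{|I|\ln N}$ of its mean.*

*(b) Uniformly over mosaics and neurons,*

$$h_i=\sum_{|j-i|\le r}(\xi_i\cdot\xi_j)\sigma_j+S\,\xi_i\cdot\bar m+o(\Theta). \tag{3}$$

*(c) For a given pair of phases, $\max_x|Z_x|\le(1+o(1))\Theta$ and $\sum_x|Z_x|=o(N\Theta)$. For fixed $\delta>0$, every arc of length $N/\ln^2N$ contains a point with $Z_x>(1-\delta)\Theta$ and a point with $Z_x<-(1-\delta)\Theta$.*

*Proof.* Part (a) follows from Hoeffding's inequality and a union bound.

For (b), condition on $\xi_i$. The terms $G_{ij}(\xi_i\cdot\xi_j)\phi_j$ are independent and bounded by $P$, with mean $S\phi_i/N$ and second moment $SP/N$. By Bernstein's inequality, their sums over all arcs are within $O(\sqrt{SP\ln N}+P\ln N)$ of their means. An exceptional arc sends $O(SK/N+\ln N)$ random links to any neuron, each of weight at most $P$. These errors, and the term $j=i$, are $o(\Theta)$.

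For (c), $Z_x$ is a sum of $K$ independent signs and $\sqrt K\ll\Theta\ll K$. Hence $\Pr(Z_x>a\Theta)=(K/N)^{a^2+o(1)}$ for fixed $a>0$. Take a union bound over a grid of spacing $\delta K$. Between grid points $Z_x$ varies by at most $C\sqrt\delta\,\Theta$, by (a), and this bounds the maximum.

The bound on the sum follows from $\mathbb E|Z_x|\le\sqrt K$. Finally, disjoint windows are independent, and in an arc of length $N/\ln^2N$ the expected number of windows of either kind is at least a positive power of $N$. ∎

The energy $E_t=E(\sigma^t,\sigma^{t+1})$, where $E(\sigma,\tau)=-\sum_{ij}J_{ij}\sigma_i\tau_j$, satisfies [11]

$$E_t-E_{t+1}=\sum_i\big(|h_i^{t+1}|-\sigma_i^th_i^{t+1}\big). \tag{4}$$

Every term on the right is nonnegative.

**Lemma 2.** *For fixed $P$, with probability tending to one, all $\sigma,\tau$ satisfy*

$$E(\sigma,\tau)\ge-KN-SN\,M(\sigma)\cdot M(\tau)-o(N\Theta).$$

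*Equality holds up to $o(N\Theta)$ for mosaics that have the same phases on the same arcs.*

*Proof.* Bernstein's inequality and a union bound give $|a^{\mathsf T}(G-\mathbb EG)a'|=O(N\sqrt S+N)$ for all $a,a'\in\{\pm1\}^N$. The random links therefore contribute $-SN\,M(\sigma)\cdot M(\tau)+o(N\Theta)$.

For the local links, suppose first that the $\xi_j$ list all $2^P$ sign vectors periodically. By Bessel's inequality, the average of $\xi_j\sigma_j$ over a period has norm at most one. The local energy is then at least $-KN-O(N)$.

Now cut the ring into cells of length between $K$ and $2K$. In each cell, match the $n$th occurrence of each sign vector with its $n$th occurrence in the periodic list. By Doob's inequality, the number of unmatched sites plus the largest displacement in a cell has mean $O(\sqrt K)$. Transporting $\sigma,\tau$ along the matching changes the local energy by at most $CK$ times the sum of these quantities. This bound does not depend on $\sigma,\tau$, and its mean is $O(N\sqrt K)=o(N\Theta)$.

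For mosaics, all but $O(K)$ neurons see a single phase. The local energy thus differs from $-KN$ by at most

$$O(K^2)+\sum_i\sum_{\mu\ne\nu}\Big|\sum_{0<|j-i|\le r}\xi_j^\mu\xi_j^\nu\Big|,$$

which again has mean $O(N\sqrt K)$. ∎

## V. WALLS BETWEEN DIFFERENT PATTERNS

Let $\phi=\pm\xi^\mu$ and $\phi'=\pm\xi^\nu$ with $\mu\ne\nu$, and let $D=\{j:\phi_j\ne\phi_j'\}$. Let $\sigma^x$ equal $\phi$ for $j\le x$ and $\phi'$ for $j>x$. Fix a large constant $A$ and put $w=APs$.

A mosaic has a *simple wall* at $x$ if, near this boundary, it differs from $\sigma^x$ only on $D\cap[x-w,x+w]$, and the vector

$$V=\sum_{|j-x|\le w}\xi_j(\sigma_j-\sigma_j^x)$$

satisfies $V^\mu=V^\nu=0$ and $|V|_\infty\le As$.

**Lemma 3.** *For every sufficiently large $A$, the following holds with probability tending to one. A simple wall at $x$, whose two phases extend at least $4r$ from it, becomes in one step a simple wall at*

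$$x'=x+\tfrac12\big[S\,\bar m\cdot(e_\phi-e_{\phi'})+Z_x\big]+o(s). \tag{5}$$

*Neurons whose local neighborhood lies in a single phase keep that phase.*

*Proof.* Let $n$ and $n'$ count the sites of $[i-r,i+r]$ with $j\le x$ and $j>x$, and let $V_i$ be the part of $V$ coming from this window. By Lemma 1,

$$h_i=n\phi_i+n'\phi'_i+\xi_i\cdot V_i+O(Ps),$$

with a constant independent of $A$. We always have $|\xi_i\cdot V_i|=O(Pw)=o(K)$. For $|i-x|\le r/2$ we have $V_i=V$, so $|\xi_i\cdot V_i|\le APs$. The new state therefore differs from $\sigma^x$ only on $D$, within distance $(A+C)Ps/2$ of $x$. The same estimate proves the last assertion.

Let $y$ be the right side of (5) without the error term. For $\lambda\ne\mu,\nu$ put

$$\eta_i^\lambda=\phi_i\xi_i^\lambda,\qquad U^\lambda=\sum_{|j-x|\le r}\xi_j^\lambda\sigma_j+S\bar m^\lambda ,$$

so that $|U|_\infty\le(A+C)s$. For $i\in D$ with $|i-x|\le w$,

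$$\phi_ih_i=2(y-i)+\eta_i\cdot U+o(s). \tag{6}$$

Here we used $V^\mu=V^\nu=0$, and moved the center of the window from $i$ to $x$. By Lemma 1(a), this changes the fluctuating part of the field by $O(\sqrt{Pw\ln N})=o(s)$.

For deterministic integer values of $x$, $2y$ and $U$ in the allowed ranges, consider

$$\sum_{i\in D,\ |i-x|\le w}g_i\big[\operatorname{sign}(2(y-i)+\eta_i\cdot U)-\phi_i\sigma_i^x\big].$$

The contributions of different sites are independent and bounded. Since $D$ has density $1/2$ and is independent of $\eta$, the mean is $y-x+O(1)$ for $g_i=1$, and $U^\lambda/2+O(1)$ for $g_i=\eta_i^\lambda$. There are at most $N^{P+C}$ such sums. By Hoeffding's inequality, all are within $O(\sqrt{wP\ln N})=o(s)$ of their means.

Rounding, and the error in (6), are absorbed by varying $y$ by $o(s)$. By the case $g_i=1$, this affects only $o(s)$ neurons. The two estimates therefore apply to the new state.

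The quantity $\sum_j\phi_j(\sigma_j^{x'}-\sigma_j^x)$ grows with $x'$ in steps of $0$ or $2$, and equals $x'-x+o(s)$ for $x'-x=O(s)$. We can thus choose $x'=y+o(s)$ so that the new vector $V'$ has zero components $\mu$ and $\nu$. Its other components are $U^\lambda/2+o(s)$. For large $A$, the new state has a simple wall at $x'$. ∎

*Proof of Theorem 2.* Let $mS\le(1-\epsilon)\Theta$. All boundaries of the lined state in (a), and of the state in (b), are simple walls. While they have moved by $o(N)$, the first term in the bracket of (5) is $\pm mS+o(\Theta)$.

By Lemma 1(c), each wall has a point with $Z_x<-(1-\epsilon/2)\Theta$ on its right and a point with $Z_x>(1-\epsilon/2)\Theta$ on its left, both within $2N/\ln^2N$. Steps have length $O(s)$, and over that distance $Z_x$ varies by $o(s)$. By (5), the wall never crosses either point, so the state is frozen.

For $P=2$, the couplings between the sets $\{\xi_i^2=-\xi_i^1\}$ and $\{\xi_i^2=\xi_i^1\}$ vanish. On these sets, the block state without linings coincides with the state in (b) built from $\xi^2$ and from $-\xi^2$, respectively. It is therefore frozen too.

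Finally, let $b=2$ and $mS\ge(1+\epsilon)\Theta$ in (b). By (5) and Lemma 1(c), both walls enter the smaller block at a speed of order $S$, and the force on them increases. This continues until that block is shorter than $10r$. ∎

## VI. WALLS BETWEEN A PATTERN AND ITS NEGATIVE

A simple wall is stable because the feedback $U\mapsto U/2$ is a contraction. Between $\xi^1$ and $-\xi^1$ every neuron changes sign, and the factor $1/2$ becomes $1$. A different argument is needed.

From now on $P$ is fixed and constants may depend on it. Multiply $\sigma_i$ and $\xi_i$ by $\xi_i^1$. Then $\xi^1\equiv1$, and the *class* $\xi_i$ of a neuron is uniform on $\mathcal C=\{1\}\times\{\pm1\}^{P-1}$. We write $\langle\cdot\rangle$ for the average over classes and $\|\cdot\|$ for the corresponding norm. For a function $g$ on $\mathcal C$, put

$$\hat g=\langle c\,g(c)\rangle\in\mathbb R^P,\qquad \Pi g(c)=c\cdot\hat g .$$

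Thus $\Pi$ is the orthogonal projection onto linear functions.

### A. A family of walls

We describe a boundary with $+1$ on its left. The others are its mirror images. For $z=(z_1,z_\perp)\in\mathbb R^P$, let class $c$ change sign at $X_c=c\cdot z$:

$$\sigma_j^z=\operatorname{sign}(X_{\xi_j}-j).$$

The family that we need is

$$\mathcal N=\{z:|z_\perp|_1\le r/2\}\ \cup\ \{z:z_\perp\text{ has at most one nonzero entry}\}.$$

We call the two parts the *ball* and the *axes*. The point $xe_1+ae_\mu$ is a boundary with a lining of $\pm\xi^\mu$ of length $2|a|$. The *strata* of $\mathcal N$ are the interior of the ball, its relatively open faces (including its vertices), and the open half-axes beyond the vertices. In each of them $z_1$ is free.

The mean local field of $\sigma^z$ on class $c$ is

$$\bar h_c(x)=\int_{x-r}^{x+r}\big\langle(c\cdot c')\operatorname{sign}(X_{c'}-x')\big\rangle_{c'}\,dx'=2\,\Pi[\operatorname{clip}(X-x)](c),$$

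where $\operatorname{clip}$ truncates to $[-r,r]$.

**Lemma 4.** *For $z\in\mathcal N$, $\ \operatorname{sign}(X_c-x)\,\bar h_c(x)\ge C^{-1}\min(|X_c-x|,r)$. In particular, $\bar h_c(X_c)=0$.*

*Proof.* On an axis, $X$ depends on one coordinate of $c$. Every function of one coordinate is linear, so $\bar h_c(x)=2\operatorname{clip}(X_c-x)$.

In the ball, we may take $z_1=0$ and $x\ge X_c$. Put $a=|z_\perp|_1$ and $d=x-r+a$. Then

$$\operatorname{clip}(X-x)=X-x+(d-a-X)_+=-r+(X+a-d)_+ .$$

The first form gives $\bar h_c/2\le X_c-x+Pd_+$, which suffices if $d\le(x-X_c)/2P$.

Otherwise use the second form. For $\mu\ge2$, the coefficient of $c_\mu$ in $(X+a-d)_+$ is at most $|z_\mu|$ in absolute value. Its mean is at most $a-\frac12\min(a,d)$, because $X\ge0$ on at least half of the classes. Hence

$$\bar h_c/2\le-r+2a-\tfrac12\min(a,d)\le-\tfrac18\min(r,d).\qquad∎$$

A boundary is *$\rho$-close* to $z$ if it differs from $\sigma^z$ only at sites with $|j-X_{\xi_j}|\le\rho$. We consider states in which every boundary is $o(r)$-close to a point of $\mathcal N$, and consecutive boundaries are separated by a pure block of length at least $10r$. These states are mosaics.

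If a boundary differs from $\sigma^z$ at $n$ sites, Lemma 1 gives $h_i=\bar h_{\xi_i}(i)+O(n+s)$. By Lemma 4,

$$\text{after one step, the boundary is }C(n+s)\text{-close to the same }z. \tag{7}$$

Also, if a boundary is $\rho$-close to both $z$ and $z'$, with $\rho\ge s$, then $|z-z'|=O(\rho)$. Indeed, every class occurs in every arc of length $C\ln N$.

### B. The local limit

Consider a sequence of networks satisfying Lemma 1, a scale $\rho$ with $s\le\rho=o(r)$, and a boundary that is $O(\rho)$-close to $z\in\mathcal N$ at some time, which we relabel $0$. We pass to subsequences freely.

By changing signs of patterns, assume $z_\mu\ge0$ for $\mu\ge2$. Replace by zero those entries of $z_\perp$ that are $O(\rho)$. If then $|z_\perp|_1-r/2=O(\rho)$, adjust the largest entry so that $|z_\perp|_1=r/2$. This moves $z$ by $O(\rho)$ within $\mathcal N$. The remaining nonzero entries are $\gg\rho$. Call their indices *active*, let $\mathcal A$ be the set of them, and call the other indices $\mu\ge2$ *inactive*.

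Give a neuron of class $c$ at $X_c+\rho x$ the coordinates $(c,x)$. For bounded $x,x'$ and large $N$, let $\chi\in\{0,1\}$ indicate whether $(c,x)$ and $(c',x')$ are local neighbors. On bounded sets, $(\mathcal N-z)/\rho$ eventually coincides with a cone $\mathcal T$. There are three cases.

**Case I:** $r/2-|z_\perp|_1\gg\rho$. Then $\chi=1$ and $\mathcal T=\mathbb R^P$.

**Case II:** $\mathcal A=\{\mu\}$ and $z_\mu-r/2\gg\rho$. Then $\chi=\mathbf 1_{\{c_\mu=c'_\mu\}}$ and $\mathcal T=\operatorname{span}(e_1,e_\mu)$.

**Case III:** $|z_\perp|_1=r/2$. Let $\mathcal C_+$ and $\mathcal C_-$ be the classes whose active coordinates are all $+1$ and all $-1$, respectively. Then $\chi=1$ except for the pairs with $c\in\mathcal C_+$, $c'\in\mathcal C_-$ and $x>x'$, and their transposes. The cone is

$$\Big\{\zeta:\sum_{\rm active}\zeta_\mu+\sum_{\rm inactive}|\zeta_\mu|\le0\Big\},$$

together with $\operatorname{span}(e_1,e_\mu)$ if $\mathcal A=\{\mu\}$.

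In each case, let $\mathcal L$ be the tangent space of the stratum of $z$. It contains $e_1$.

By Lemma 1(a), for each fixed $t$ and $c$ the measures

$$\frac{2^{P-1}}{\rho}\sum_{j:\,\xi_j=c}\sigma_j^t\,\delta_{(j-X_c)/\rho}$$

converge along a subsequence to $u^t(c,x)\,dx$, with $|u^t|\le1$. The convergence is uniform over intervals in any bounded set. By (7), $v^t=u^t+\operatorname{sign}x$ has compact support.

Put $Z_c(z)=\sum_{|j-X_c|\le r}(c\cdot\xi_j)\sigma_j^z$, which is $O(s)$. Moving the window by $O(\rho)$ changes the fluctuating part of the field of $\sigma^z$ by $O(\sqrt{\rho\ln N})=o(\rho)$. By (3), the fields divided by $\rho$ therefore converge locally uniformly to

$$H[u](c,x)=F_c+H_0(c,x)+\int\big\langle(c\cdot c')\,\chi\,v(c',x')\big\rangle_{c'}dx',$$

where

$$H_0(c,x)=\lim\frac{\bar h_c(X_c+\rho x)}{\rho},\qquad F_c=\lim\frac{Z_c(z)+S\,c\cdot\bar m}{\rho}. \tag{8}$$

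The force $F$ does not depend on $t$, and it vanishes if $\rho\gg s$. We have $u^{t+1}=\operatorname{sign}H[u^t]$ wherever this field is nonzero.

Define the limiting energy

$$\mathcal E_F(u,u')=-\int\big\langle(F+H_0)(v+v')\big\rangle\,dx-\iint\big\langle(c\cdot c')\,\chi\,v(c,x)\,v'(c',x')\big\rangle_{c,c'}\,dx\,dx'.$$

With $Y(c)=\frac12\int v(c,x)\,dx$, we have

$$\mathcal E_F=\mathcal E_0-2\langle F(Y+Y')\rangle. \tag{9}$$

The dissipation is

$$\mathcal D_t=\mathcal E_F(u^t,u^{t+1})-\mathcal E_F(u^{t+1},u^{t+2})=\int\big\langle|H[u^{t+1}]|-u^tH[u^{t+1}]\big\rangle\,dx\ \ge0 .$$

It is the limit of $\rho^{-2}$ times the contribution of this boundary to (4).

Write $u^\zeta(c,x)=\operatorname{sign}(c\cdot\zeta-x)$. We call $u$ *$R$-close* to $\zeta$ if $u=u^\zeta$ wherever $|x-c\cdot\zeta|>R$.

**Lemma 5.** *(a) $\mathcal E_0(u,u')\ge0$, with equality exactly when $u=u'=u^\zeta$ for some $\zeta\in\mathcal T$. If $u$ and $u'$ are $R$-close to the same $\zeta\in\mathcal T$, then $\mathcal E_0(u,u')\le CR^2$.*

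*(b) If $\mathcal D_t=0$, then $\hat F$ is orthogonal to $\mathcal L$. If in addition $F=0$, then $\mathcal E_0(u^t,u^{t+1})=0$.*

*Proof.* (a) Put $W(u)=\int\langle2xv\rangle\,dx-2\|Y\|^2$. The function $v$ has the sign of $x$ and satisfies $|v|\le2$. Hence $W\ge0$, with equality only for $u=\operatorname{sign}(Y-x)$.

In Cases I and II we have $H_0=-2x$, and

$$\mathcal E_0=W(u)+W(u')+2\|Y\|^2+2\|Y'\|^2-4\langle Y\,QY'\rangle. \tag{10}$$

In Case I, $Q=\Pi$. In Case II, $Q$ is the sum of the compressions of $\Pi$ to the two sets $\{c_\mu=\pm1\}$. It is the identity on functions of $c_\mu$, and its other eigenvalues are $1/2$ or $0$. In both cases $0\le Q\le1$. So (10) is nonnegative, and it vanishes exactly when both $W$ vanish and $Y=Y'=QY$. This is the stated condition.

In Case III, let $\mathbf 1_\pm$ be the indicators of $\mathcal C_\pm$. Then

$$H_0=-2x+2x_+\mathbf 1_+\Pi\mathbf 1_--2(-x)_+\mathbf 1_-\Pi\mathbf 1_+ .$$

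Let $\mathcal E^{\rm I}$ denote (10) with $Q=\Pi$. Expanding in $v$ and $v'$ gives

$$\mathcal E_0=\mathcal E^{\rm I}+\mathcal I(u,u')+\mathcal I(u',u),$$

$$\mathcal I(u,u')=-\iint_{x>x'}\big\langle c\,\mathbf 1_+(1+u(c,x))\big\rangle\cdot\big\langle c\,\mathbf 1_-(1-u'(c,x'))\big\rangle\,dx\,dx'.$$

Put $p(x)=\langle\mathbf 1_+(1+u)\rangle\ge0$ and $n(x')=\langle\mathbf 1_-(1-u')\rangle\ge0$. Separating the coordinates of the scalar product,

$$\mathcal I(u,u')=\iint_{x>x'}\Big[(|\mathcal A|-1)\,p(x)n(x')+\sum_{\rm inactive}\langle c_\mu\mathbf 1_+u\rangle(x)\,\langle c_\mu\mathbf 1_-u'\rangle(x')\Big]dx\,dx'. \tag{11}$$

The last sum has no definite sign, and we deal with it by sorting. Call a set of classes with prescribed active coordinates a *group*. For each inactive $\mu$ in turn, each $x$, and each pair of classes differing only in $c_\mu$, move the larger value of $u$ to the class with $c_\mu=1$. On every group $\mathcal G$, this replaces $\langle c_\mu\mathbf 1_{\mathcal G}u\rangle$ by a number at least as large as its absolute value. It leaves $\langle c_\nu\mathbf 1_{\mathcal G}u\rangle$ unchanged for $\nu\ne\mu$.

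Let $u_*$ and $u'_*$ be the sorted functions. Since $H_0$ and $\chi$ depend on classes only through their groups, the definition of the energy gives

$$\mathcal E_0(u,u')\ge\mathcal E_0(u_*,u'_*).$$

For the sorted functions every term of (11) is nonnegative. Hence $\mathcal E_0\ge0$.

Suppose $\mathcal E_0(u,u')=0$. Then $\mathcal E^{\rm I}(u_*,u'_*)=0$, so $u_*=u_*'=u^\zeta$, with $\zeta_\mu\ge0$ for inactive $\mu$. Put

$$d=\max_{\mathcal C_+}c\cdot\zeta-\min_{\mathcal C_-}c\cdot\zeta .$$

If $d\le0$, then $p(x)n(x')=0$ for $x>x'$. Sorting does not change $p$ or $n$, so both terms $\mathcal I$ vanish for the original pair. Thus $\mathcal E^{\rm I}(u,u')=0$ and $u=u'=u^{\zeta'}$. The vanishing of $p(x)n(x')$ says that $\zeta'$ satisfies the inequality defining $\mathcal T$.

If $d>0$, take $x$ just below the maximum and $x'$ just above the minimum. There $pn>0$, and each inactive $\mu$ with $\zeta_\mu>0$ contributes a positive term to (11). Hence $|\mathcal A|=1$ and all inactive entries of $\zeta$ vanish, so $\zeta\in\mathcal T$. The sorted functions are then constant on each group, and therefore equal $u$ and $u'$.

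Conversely, (10) and (11) show that $\mathcal E_0(u^\zeta,u^\zeta)=0$ for $\zeta\in\mathcal T$. The field $H[u^\zeta]-F$ is the rescaled mean field of the wall $z+\rho\zeta\in\mathcal N$. It is therefore $C$-Lipschitz and vanishes at $x=c\cdot\zeta$. Expanding $\mathcal E_0$ around $u^\zeta$ gives the bound $CR^2$.

(b) Put $u=u^t$ and $u'=u^{t+1}$. If $\mathcal D_t=0$, each of them minimizes $\mathcal E_F$ when the other is fixed. Let $u_\delta,u'_\delta$ be obtained either by dilating $x$ by $1+\delta$, or by translating each class $c$ by $\delta\,c\cdot e$, where $e\in\mathcal L$. Then

$$\mathcal E_F(u_\delta,u'_\delta)-\mathcal E_F(u,u')\ge-\iint\big\langle(c\cdot c')\chi\,(u_\delta-u)(u'_\delta-u')\big\rangle=o(\delta).$$

Indeed, $u'_\delta-u'$ has integral $O(\delta)$ over every interval, and $u_\delta\to u$ in $L^1$. Since $\delta$ may have either sign, the first-order change of the energy must vanish.

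The translation preserves (10). It also preserves (11), because all classes in $\mathcal C_+\cup\mathcal C_-$ move by the same amount. By (9), it changes $\mathcal E_F$ by $-4\delta\hat F\cdot e$, so $\hat F\cdot e=0$. The dilation multiplies $\mathcal E_0$ by $(1+\delta)^2$, so $F=0$ implies $\mathcal E_0=0$. ∎

In Case II the two walls do not interact. The energy is then a sum of two terms, and Lemma 5 holds for each wall separately.

### C. The wall stays in the family

Let $\rho_t$ be the infimum of all $\rho$ such that every boundary of $\sigma^t$ is $\rho$-close to a point of $\mathcal N$.

**Proposition 6.** *Start from a block state, with or without linings. There is a constant $R_0$ such that, for large $N$, $\rho_t\le R_0s$ as long as the boundaries remain $10r$ apart and $S|\bar m|_1\le C_0s$.*

*Proof.* Suppose not. Along a sequence of networks we can then choose a scale $s\ll\rho\ll r$ that $\rho_t$ reaches. Every local limit at this scale has $F=0$. We first note:

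$$\text{if a }\rho\text{-close boundary dissipates }o(\rho^2)\text{ at time }t,\text{ it is }o(\rho)\text{-close to }\mathcal N\text{ at time }t+2. \tag{12}$$

Indeed, Lemma 5 shows that in any local limit $u^{t+1}=u^\zeta$ with $\zeta\in\mathcal T$. At time $t+1$ the boundary therefore differs from $\sigma^{z+\rho\zeta}$ at $o(\rho)$ sites, and (7) applies.

Relabel as $0$ the first time at which $\rho_t\ge\rho$, and consider a boundary responsible for this. By (7), the initial time tends to $-\infty$, and the points of $\mathcal N$ describing the boundary at consecutive negative times differ by $O(\rho)$. We obtain a local limit $u^t$ for all $t\le0$.

For $t<0$, the functions $u^t$ and $u^{t+1}$ are $C$-close to a common point of $\mathcal T$. By Lemma 5(a), the nonincreasing sequence $\mathcal E_0(u^t,u^{t+1})$ is bounded. Thus $\mathcal D_t\to0$ as $t\to-\infty$.

Statement (12) holds for any choice of times along the sequence. Together with (7), it shows that $u^{t+2}$ and $u^{t+3}$ are $R_t$-close to a common point of $\mathcal T$, where $R_t\to0$ as $t\to-\infty$. So the energy tends to zero in the distant past. Being nonnegative and nonincreasing, it is identically zero.

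In particular $\mathcal D_{-2}=0$. By (12), the boundary is $o(\rho)$-close to $\mathcal N$ at time $0$, a contradiction. ∎

For each boundary we may now choose $z^t\in\mathcal N$ to which it is $R_0s$-close, and $|z^{t+1}-z^t|=O(s)$.

## VII. THE TRANSITION

### A. Global retrieval

No wall of the family meets a stronger obstacle than a simple wall does.

**Lemma 7.** *With probability tending to one, $\sup_{z\in\mathcal N}|\langle Z_c(z)\rangle|\le(1+o(1))\Theta$.*

*Proof.* On an axis, $\langle Z_c(z)\rangle$ is, up to $O(1)$, the average of two variables $\pm Z_x$. Lemma 1(c) applies.

In the ball,

$$\langle Z_c(z)\rangle=\sum_j\sigma_j^z\,\xi_j\cdot q_j,\qquad q_j=\big\langle c\,\mathbf 1_{\{|j-X_c|\le r\}}\big\rangle .$$

The terms are independent and bounded, and the mean of the sum is $O(1)$ by Lemma 4. For $|j-z_1|\le r/2$ we have $q_j=e_1$, so the variance of a term is at most $1$. For $r/2<|j-z_1|\le3r/2$ the sign $\sigma_j^z$ is deterministic, and the variance is $|(q_j)_\perp|^2\le1/4$ by Bessel's inequality. All other terms vanish.

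The total variance is thus at most $3K/4+O(1)$. By Bernstein's inequality, the sum exceeds $0.9\,\Theta$ in absolute value with probability $o(K/N)$. Take a union bound over a net of mesh $\delta r$, which has $O(N/K)$ points. Each $Z_c(z)$ is a fixed linear combination of centered class counts on intervals with endpoints $X_{c'}$ and $X_c\pm r$. By Lemma 1(a), it varies by at most $C\sqrt\delta\,\Theta$ between neighboring net points. Choose $\delta$ small. ∎

*Proof of Theorem 1(R).* Here $s=mS$. Choose $\delta>0$ with $(m-2\delta)S\ge(1+\epsilon/2)\Theta$. Let $q_t$ be the sum of the widths $\max_cX_c-\min_cX_c$ of all boundaries, divided by $N$. Let $\tau$ be the first time at which two boundaries come within $20r$ of each other, or $\bar m_1<m-\delta$, or $q_t>\delta$. Proposition 6 applies up to $\tau$.

*The walls cannot rest.* For $t<\tau$ we have $E_t-E_{t+1}\ge S^2/C$. Otherwise, a local limit at scale $s$ would have zero dissipation, and Lemma 5(b) would give $\langle F\rangle=\hat F\cdot e_1=0$. But (8) and Lemma 7 give $\langle F\rangle>0$. By Lemma 2 the energy can fall by only $O(SN)$, so $\tau=O(N/S)$.

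*The linings stay short.* While a lining is longer than $10r$, its two ends are simple walls, and Lemma 3 applies with a sufficiently large $A$. Both ends advance at a speed of order $S$. By (5), in one step the length changes by at most

$$Sq_t+\tfrac12\big(|Z_x|+|Z_{x'}|\big)+o(S),$$

where $x,x'$ are the two ends. Since they move monotonically, and $Z$ varies by $o(S)$ over a step, the terms $|Z|$ accumulated during such a period sum to at most $(C/S)\sum_x|Z_x|+o(N)=o(N)$. Hence

$$q_t\le o(1)+\frac{bS}{N}\sum_{t'<t}q_{t'} .$$

Gronwall's inequality gives $q_t=o(1)$ for $t\le\tau$.

*The overlap cannot fall.* By Lemma 2 and (4), $|\bar m|^2\ge m^2-o(1)$ up to $\tau$. The other components of $\bar m$ are $O(q_t)$, and $\bar m_1$ changes by $o(1)$ per step. Thus $\bar m_1\ge m-o(1)$. The process must therefore stop because a block has become shorter than $20r$.

*Retrieval is permanent.* If $b=2$, we now have $M(\sigma^\tau)=e_1+o(1)$. By Lemma 2 and (4),

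$$M(\sigma^t)\cdot M(\sigma^{t+1})\ge1-o(1)\qquad\text{uniformly for }t\ge\tau .$$

Every overlap vector lies within $o(1)$ of the compact set $\{\hat g:|g|\le1\}$. This set lies in the unit ball. It meets the unit sphere only at the points $\pm e_\mu$, because equality in Bessel's inequality requires $g$ to be linear with values $\pm1$. Consecutive overlap vectors are therefore within $o(1)$ of the same such point. By induction, that point is always $e_1$. ∎

### B. Survival of the blocks

*Proof of Theorem 1(B).* It suffices to treat $mS=o(\Theta)$. Indeed, the argument is deterministic once Lemma 1 holds and the traps described below exist. Failure for every $\kappa$ would give, by a diagonal choice, a failing sequence with $mS=o(\Theta)$.

We show that no boundary moves farther than $O(\sqrt{NK})$. As long as this is true,

$$S|\bar m|_1\le mS+O\big(S\sqrt{K/N}\big)=o(\Theta),$$

and Proposition 6 applies with $s=\Theta$. In this proof, positions and mean fields are measured in units of $r$.

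*Traps.* Put

$$g(x)=\big(\min(x,20-x)\big)_+,\qquad\theta=\beta\,(0,2,3,\dots,P),\qquad f(c,x)=g(x)\,\theta\cdot c,$$

where $\beta>0$ is small. An arc with coordinates $[-100,120]$ is a *trap* if, in each of its subintervals $I$, the number of neurons of every class $c$ is within $\sqrt K(\ln N)^{1/4}$ of

$$2^{1-P}\int_I\big(r+\Theta f(c,x)\big)\,dx .$$

Under the product law with class probabilities $2^{1-P}(1+\Theta f/r)$, this event has probability tending to one, by Kolmogorov's inequality. That law has relative entropy at most $C\beta^2\ln(N/K)$ with respect to the true one. For small $\beta$, the entropy inequality shows that a trap has true probability at least $(K/N)^{1/4}$. By independence, with probability tending to one every arc of $\sqrt{NK}$ neurons contains a trap.

*A potential on the family.* In a trap, the force (8) at scale $\Theta$ is

$$F_c(z)=\int_{X_c-1}^{X_c+1}\big\langle(c\cdot c')f(c',x')\operatorname{sign}(X_{c'}-x')\big\rangle_{c'}\,dx'.$$

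Define

$$\Psi(z)=\frac12\int\big\langle f(c,x)\operatorname{sign}(X_c-x)\,\bar h_c(x)\big\rangle\,dx .$$

This function is continuously differentiable, and polynomial on each of finitely many polyhedral pieces. Differentiating and using $\bar h_c(X_c)=0$ gives $\nabla\Psi=\hat F$ on $\mathcal N$. Also, $\Psi=0$ on $\mathcal N$ unless some $X_c\in[-1,21]$, because otherwise $|\bar h|=2$ on the support of $f$, and $\langle f\rangle=0$.

Call $z\in\mathcal N$ *critical* if $\nabla\Psi(z)$ is orthogonal to its stratum. When one stratum lies in the closure of another, its tangent space is contained in that of the other. The critical set is therefore closed. There are finitely many critical values, since a polynomial has only finitely many.

*The potential increases.* Let $\mathcal K\subset\mathcal N$ be compact and free of critical points. We claim that for some constant $T$ and all large $N$,

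$$z^t\in\mathcal K\quad\Longrightarrow\quad\Psi(z^{t+T})\ge\Psi(z^t)+\Theta/r. \tag{13}$$

By Lemma 5(b) and compactness, the boundary dissipates at least $\Theta^2/C$ in every step that it spends in a small neighborhood of $\mathcal K$. Take any local limit at scale $\Theta$ starting in $\mathcal K$, and let $\zeta^t\in\mathcal T$ be the rescaled limits of the points $z^t$. By Proposition 6 and Lemma 5(a), we have $0\le\mathcal E_0\le C$ and $Y^t=c\cdot\zeta^t+O(1)$. Summing the dissipation and using (9),

$$4\hat F\cdot(\zeta^T-\zeta^0)\ge T/C-C .$$

For large $T$ this proves (13).

The claim also covers closed sets in which one end of a lining lies in $[-1,21]$ and the other is arbitrarily far away. If the far end lies outside $[-50,70]$, then $\Psi$ does not depend on it, and we apply the argument to the near wall alone in Case II.

*Crossing a trap.* The set

$$\mathcal K_0=\{z\in\mathcal N:\ 4\le\max_cX_c\le5,\ \ |\Psi(z)|\le\beta/2\}$$

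contains no critical point. To see this, first take $z$ in the ball with all $X_c\in[3,5]$. Then $g(x)=x$ throughout the relevant windows, and

$$\int_{X_c-1}^{X_c+1}x'\operatorname{sign}(X_{c'}-x')\,dx'=X_{c'}^2-X_c^2-1 .$$

With $\vartheta(c)=\theta\cdot c$, this gives $F=\Pi(\vartheta X^2)-\vartheta X^2-\vartheta$. Hence $\hat F=-\theta$. Since $\Psi=0$ when $z_\perp=0$, we get $\Psi=-\theta\cdot z$ in this region.

The numbers $\theta_2,\dots,\theta_P$ are positive and distinct, so only the vertices of the ball can be critical. At a vertex $|\Psi|\ge\beta$, which is excluded from $\mathcal K_0$. On an open half-axis, moving the front wall alone changes $\Psi$ at the nonzero rate $\pm\theta_\mu/2$.

The front $\max_cX_c$ needs at least $r/(C\Theta)$ steps to pass from $4$ to $5$. If $z^t$ stays in $\mathcal K_0$ during this passage, (13) shows that $\Psi$ increases by at least a constant $a_0>0$.

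Choose $0<a<\min(a_0,\beta)/4$ so that no critical value satisfies $0<|\Psi|\le2a$. Apply (13) to the set $a/2\le|\Psi|\le2a$, and recall that $\Psi$ changes by $o(1)$ per step. It follows that $\Psi$, starting from $0$, never falls below $-a$. It also follows that once $\Psi$ reaches $a$, it never again falls below $a/2$.

Now suppose that a boundary starts to the left of the trap and its front reaches $5$. During the last passage from $4$ to $5$, the potential cannot remain in $[-a,a]$, since it would increase by $a_0>2a$. So it reaches $a$. From then on $\Psi\ge a/2$, and some $X_c$ remains in $[-1,21]$.

*Conclusion.* Choose three traps to the right of the initial boundary, within $6\sqrt{NK}$ neurons of it and at mutual distances much larger than $r$. A front that passed all three would leave a point $X_c$ at each of them. This is impossible, because the points $X_c$ of a wall in $\mathcal N$ form at most two clusters, each spanning at most $r$ neurons.

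Reflecting the ring and reversing all spins gives the same bound on the left. Every boundary therefore stays within $O(\sqrt{NK})=o(N)$ neurons of its initial position forever. ∎

## VIII. CONCLUSIONS

For a fixed number $P\ge2$ of patterns, a fixed overlap $m>0$ and connectivities in the range (2), the number of random links per neuron that removes every two-block state of Sec. II, with or without linings, is

$$S_c=(1+o(1))\,\frac{\sqrt{2K\ln(1/\gamma)}}{m}.$$

A vanishing fraction of long-range links is thus enough. The threshold grows with dilution, as reported in [1], because a longer ring contains stronger obstacles. For the values $K=100$ and $\gamma=10^{-4}$ used there, the right side of (1) is about $0.43$. This suggests that pinning is a leading effect at simulated sizes, although those sizes are outside our asymptotic regime.

Several questions remain open. For $P\ge3$ and boundaries without linings, we locate the transition only between $\kappa\Theta/m$ and $\Theta/m$. For more than two blocks, we follow the dynamics only until the first block collapses. Finally, our results do not cover an extensive load $P=\alpha K$, where [1] predicts a loss of stability in the interior of the blocks.

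---

[1] D. Dominguez, K. Koroutchev, E. Serrano and F. B. Rodríguez, *Structured Information in Metric Neural Networks*, arXiv preprint (July 2005).

[2] J. W. Bohland and A. A. Minai, Neurocomputing **38–40**, 489 (2001).

[3] P. N. McGraw and M. Menzinger, Phys. Rev. E **68**, 047102 (2003).

[4] L. G. Morelli, G. Abramson and M. N. Kuperman, Eur. Phys. J. B **38**, 495 (2004).

[5] D. Dominguez, M. González, E. Serrano and F. B. Rodríguez, Phys. Rev. E **79**, 021909 (2009).

[6] J. Komlós and R. Paturi, J. Comput. Syst. Sci. **47**, 350 (1993).

[7] M. Löwe and F. Vermet, Bernoulli **21**, 1884 (2015).

[8] A. Bovier, V. Gayrard and P. Picco, Commun. Math. Phys. **186**, 323 (1997).

[9] D. Boyer and O. Miramontes, Phys. Rev. E **67**, 035102 (2003).

[10] M. E. J. Newman and D. J. Watts, Phys. Rev. E **60**, 7332 (1999).

[11] E. Goles-Chacc, F. Fogelman-Soulié and D. Pellegrin, Discrete Appl. Math. **12**, 261 (1985).

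[12] J. L. van Hemmen and R. Kühn, Phys. Rev. Lett. **57**, 913 (1986).

[13] J. Kahn, G. Kalai and N. Linial, in *Proc. 29th IEEE Symposium on Foundations of Computer Science* (1988), p. 68.
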